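\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1}\par\smallskip}

\title{\bf Level set and density estimation under $r$-convexity\\ on manifolds with Ricci curvature bounded below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset of a Riemannian manifold is $r$-convex if its complement is a union of geodesic balls of radius $r$. We estimate such sets from $n$ iid points in a bounded region of a known complete manifold of dimension $d\ge2$, and show that a lower bound on the Ricci curvature suffices to attain the Euclidean rates. The $r$-convex hull of a uniform sample from an $r$-convex set converges in measure at rate $n^{-2/(d+1)}$. An $r$-convex level set with margin exponent $\gamma$ can be estimated at rate $n^{-2\gamma/((d+1)\gamma+4)}$, and a bounded density with $r$-convex level sets at the $L^1$ rate $n^{-2/(d+5)}$. The constants involve no sectional curvature, injectivity radius or reach, and the bounds extend to RCD spaces. Matching minimax lower bounds hold on every closed manifold of diameter at least $10r$, with constants that depend also on a lower bound for its volume. For binary regression on a compact space, with design density bounded above and below, the level set rate is attained from the labels and pairwise distances alone. Without the curvature bound, the worst risk over metrics arbitrarily close to the Euclidean one is at least of order $n^{-1/d}$.
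\end{abstract}

\section{Introduction}

Directions, covariance matrices, shapes and networks are examples of data that live in curved spaces. A natural summary of their distribution is the family of level sets $L_f(\lambda)=\{f\ge\lambda\}$ of the density. In $\R^d$ the cost of estimating these sets under convexity is classical. The minimax rate for the distance in measure is $n^{-2/(d+1)}$ for a convex support, and $n^{-2\gamma/((d+1)\gamma+4)}$ for a convex level set with margin exponent $\gamma$; see \cite{mt95,polo95,tsy97} and the survey \cite{bru18}. Behind both rates is the theorem of Dudley \cite{dud74} and Bronshtein \cite{bro76} that convex bodies have entropy of order $\eps^{-(d-1)/2}$.

A much weaker shape restriction is $r$-convexity \cite{per56,wal97}, which allows holes and several components. For the $r$-convex hull of a sample in $\R^d$, the rate $(\log n/n)^{2/(d+1)}$ is obtained in \cite{rod07} when a ball rolls freely on both sides of the boundary; see also \cite{pat08}. Euclidean entropy bounds under generalized convexity are studied in \cite{coc16,cg18}.

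Since $r$-convexity only refers to balls, it makes sense in any metric space. Cholaquidis, Fraiman and Moreno \cite{cfm} formulated it with geodesic balls and proved the consistency, without rates, of a hull estimator of level sets on manifolds. Their motivation includes cones, matrices and graphs. This raises the question of how much geometry is needed to recover the Euclidean rates. The available rates on manifolds rely on two-sided control of the curvature. A positive reach is assumed in \cite{jia17,aal23}. The key hypothesis of \cite{bcr} is verified there for bounded non-negative sectional curvature and positive injectivity radius. The plug-in theory of \cite{cgr06} applies to metric spaces, but starts from a uniform rate for a pilot estimator.

On a fixed smooth manifold one can transfer Euclidean bounds through charts, and we do not claim the Euclidean exponents as new. The constants, however, then depend on the atlas, and nothing follows for spaces whose curvature is unbounded, such as Kendall's spaces of three-dimensional shapes.

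We prove that a lower bound on the Ricci curvature is enough. More precisely, consider the closed $d$-manifolds with
\[
\mathrm{Ric}\ge-(d-1)\kappa,\qquad 10r\le\mathrm{diam}\le D,\qquad \mathrm{volume}\ge V>0 .
\]
On \emph{each} of them, the minimax risks for $r$-convex supports, $r$-convex level sets, and bounded densities with $r$-convex level sets have the orders
\[
n^{-2/(d+1)},\qquad n^{-2\gamma/((d+1)\gamma+4)},\qquad n^{-2/(d+5)} .
\]
The constants in both directions depend on the manifold only through $d,\kappa,D,V$. The upper bounds need no lower bound on the volume or the diameter, no rolling ball inside the set, and no continuity of $f$. They hold on RCD spaces, some of which have no open subset homeomorphic to a manifold \cite{hnw}.

The main step is a Dudley--Bronshtein theorem for unions of geodesic balls. The exponent $(d-1)/2$ reflects control of second derivatives, whereas a Ricci bound controls only the trace of the Hessian of a distance function, and only from above. We therefore encode an $r$-convex set by a function with bounded Laplacian, observed halfway between the set and the centres of the balls, and we count these functions with the heat semigroup.

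Two ingredients come from geometric analysis. The insertion of a function with bounded Laplacian between two distance-like functions is due to Gigli and Mosconi \cite{gm15}; we use an elementary discrete-time version. The use of the heat flow to show that approximate midpoints are abundant is due to Colding and Naber \cite{cn12}. To our knowledge, the entropy bound under a Ricci condition, the converse construction on every non-collapsed manifold, and the resulting uniform minimax theorems are new.

\section{Roadmap}

Section \ref{notation} fixes the setting and lists the known results that we use. Section \ref{balls} contains the entropy theorem and a bound for the volume of the intersection of two balls. We apply them to the $r$-convex hull in Section \ref{hull}, to level sets and densities in Section \ref{levels}, and to labelled data on an unknown space in Section \ref{unknown}. Section \ref{lower} gives the lower bounds and shows that the curvature hypothesis cannot be dropped. Examples appear in Section \ref{examples}. The proofs are collected in the appendix.

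\section{Notation and geometric framework}\label{notation}

Fix an integer $d\ge2$, $\kappa\ge0$ and $r>0$. Except in Theorem \ref{noricci}, $M$ is a complete connected $d$-dimensional Riemannian manifold, with empty or convex boundary and $\mathrm{Ric}\ge-(d-1)\kappa$. Its geodesic distance is $\rho$ and its volume measure is $\mu$. More generally, in Sections \ref{notation}--\ref{unknown}, $(M,\rho,\mu)$ may be any $\mathrm{RCD}(-(d-1)\kappa,d)$ space with $\mathrm{supp}\,\mu=M$. These spaces include the manifolds just described \cite{han20}, and all we need about them is Proposition \ref{facts}.

Unless other dependencies are listed, $C$ and $c$ denote positive constants that depend only on $d$ and on an upper bound for $\kappa r^2$. For $A\subset M$ we write $\rho_A=\rho(\cdot,A)$ and $B(A,s)=\{\rho_A<s\}$, with $\rho_\emptyset=\infty$. A set is $\delta$-separated if its points are at mutual distances at least $\delta$. A $\delta$-net of a set is a maximal $\delta$-separated subset. The Hausdorff distance is $d_H$.

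\begin{definition}
A set $S\subset M$ is $r$-convex if $S=M\setminus B(A,r)$ for some $A\subset M$. The $r$-convex hull $C_r(E)$ of $E$ is the complement of the union of the open $r$-balls that miss $E$.
\end{definition}

The data lie in a \emph{window} $W=\bigcup_{i=1}^mB(o_i,r)$, where $o_1,\dots,o_m$ are $r$-separated. Every bounded set is contained in a window. A compact $M$ is itself a window, with $m$ bounded in terms of $d,\kappa,r$ and the diameter. We put
\[
\nu=\frac{\mu(\cdot\cap W)}{\mu(W)},\qquad d_\nu(S,S')=\nu(S\triangle S'),\qquad \C_r=\{S\cap W: S\text{ is $r$-convex}\}.
\]
Densities are taken with respect to $\nu$, and $L_f(\lambda)=\{x\in W:f(x)\ge\lambda\}$.

Let $\Ht_t$ be the heat semigroup, with Neumann conditions if there is a boundary. It is given by a symmetric Markov kernel, so it acts pointwise on bounded Borel functions. Write $q_A=\min(\rho_A^2,9)$.

\begin{proposition}[Known results]\label{facts}
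Rescale the distance so that $r=1$.
\begin{enumerate}
\item[(G1)] Closed balls are compact, and any two points are joined by a minimizing geodesic. Let $G\subset B(p,100)$ be compact and $0<\tau\le1$. Let $G_\tau$ be the set of points lying a fraction $\tau$ of the way along a minimizing geodesic from $p$ to a point of $G$. Then $\mu(G_\tau)\ge c\tau^d\mu(G)$. Hence $\mu(B(p,a))\ge c(a/b)^d\mu(B(p,b))$ for $a\le b\le100$, and a $\delta$-separated subset of a ball of radius $b\in[\delta,10]$ has at most $C(b/\delta)^d$ points.
\item[(G2)] There is $\Lambda\in[1,C]$ such that $\Ht_tq_A\le q_A+\Lambda t$ for all $A\subset M$ and $t>0$.
\item[(G3)] For $0<t\le1$, bounded Borel $w$ and Borel $G$,
\[
\mathrm{Lip}(\Ht_tw)\le Ct^{-1/2}\|w\|_\infty,\qquad \Ht_t\ind_G(y)\le \frac{C\mu(G)}{\mu(B(y,\sqrt t))}.
\]
\item[(G4)] Lipschitz functions have gradients obeying the usual calculus rules, and $|\nabla\rho_A|=1$ a.e.\ on $\{0<\rho_A<\infty\}$. For compactly supported Lipschitz $u$ and $\phi$, we have $\int\langle\nabla u,\nabla\phi\rangle d\mu=\lim_{t\to0}t^{-1}\int(u-\Ht_tu)\phi\,d\mu$.
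\end{enumerate}
\end{proposition}

Here (G1) is the measure contraction form of the Bishop--Gromov inequality \cite{stu06}. For a single point, (G2) is the Laplacian comparison theorem (\cite{gig15}; see also Theorem 3.5 in \cite{gm15}) integrated along the heat flow. The general case follows from $q_A=\inf_{p\in A}q_p$. For (G3) see \cite{ags14} and \cite{ly86,jlz16}, and for (G4) see \cite{che99,ags14}.

\section{Unions of geodesic balls}\label{balls}

Our main geometric result bounds the number of unions of $r$-balls that can be told apart when the radius may vary by $\eps r$.

\begin{theorem}\label{entropy}
For $0<\eps\le1/2$, the subsets of $M$ can be partitioned into at most $\exp(Cm\eps^{-(d-1)/2})$ classes so that, whenever $A$ and $A'$ belong to the same class,
\[
W\cap B(A,sr)\subset B\big(A',(s+\eps)r\big)\qquad\text{for all }s\in[1-\eps,3/2].
\]
\end{theorem}

\begin{corollary}\label{brackets}
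For $0<\eps\le1/2$ there is a family $\mathcal B_\eps$ of at most $\exp(Cm\eps^{-(d-1)/2})$ pairs of Borel sets $G^-\subset G^+\subset W$, with $\nu(G^+\setminus G^-)\le C\eps$, such that every $S\in\C_r$ satisfies $G^-\subset S\subset G^+$ for one of them.
\end{corollary}

The second result says that two overlapping balls have a large intersection.

\begin{theorem}\label{lens}
If $0<\eps\le1$ and $\rho(p,p')\le(2-\eps)r$, then
\[
\mu\big(B(p,r)\cap B(p',r)\big)\ge c\,\eps^{(d+1)/2}\mu(B(p,r)).
\]
\end{theorem}

\begin{remark}
A bound of this type is Assumption (M2) of \cite{bcr}, the hypothesis mentioned in the introduction. Since $\kappa r^2$ decreases when $r$ does, all our results can also be applied with any radius smaller than $r$.
\end{remark}

\section{Support estimation by the $r$-convex hull}\label{hull}

Let $\X=\{X_1,\dots,X_n\}$, $n\ge2$, be an iid sample from a law $P$ on $W$. Let $A_n=\{p\in M:\rho(p,\X)\ge r\}$ be the set of centres of empty balls, so that $C_r(\X)=M\setminus B(A_n,r)$.

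\begin{theorem}\label{thhull}
\begin{enumerate}
\item For any $P$, $\eps\in(0,1/2]$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
P\big(B(A_n,(1-\eps)r)\big)\le\frac{Cm\eps^{-(d-1)/2}+\log(1/\alpha)}n .
\]
\item If $P$ has a density bounded by $b$, then $\E\,P(W\setminus C_r(\X))\le Cb^{\frac{d-1}{d+1}}(m/n)^{\frac2{d+1}}$. In particular, if $P$ is uniform on any $S\in\C_r$ of positive measure, then
\[
\E\,d_\nu(C_r(\X),S)\le C(m/n)^{2/(d+1)}.
\]
\item Let $S\subset W$ be $r$-convex and also a union of closed $r$-balls, each of $\nu$-measure at least $v_0>0$. Suppose that $P(S)=1$ and that $P$ has density at least $f_0>0$ on $S$. For a suitable $C$, if $\eps_n=(C\log n/(nf_0v_0))^{2/(d+1)}\le1$, then $d_H(C_r(\X),S)\le r\eps_n$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

In point 2 the set $S$ may have cusps and infinitely many components. Point 3 extends the Hausdorff rate of \cite{rod07} to the present setting.

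\section{Level set and density estimation}\label{levels}

Suppose that $P$ has density $f$, and let $P_n$ be the empirical measure. The density may jump across one part of the boundary of $L_f(\lambda)$ and be almost flat across another. In a global criterion, the discretization error on the first part can hide the signal on the second. We avoid this by using one-sided tests, in the spirit of estimation by testing \cite{bir06} and of multiscale inference \cite{dw08}.

Fix $\alpha\in(0,1)$. For $1\le j\le\lceil\log_2n\rceil$ put
\[
\mathcal T_j=\{G_1^-\setminus G_2^+:(G_1^-,G_1^+),(G_2^-,G_2^+)\in\mathcal B_{2^{-j}}\},\qquad
a_j^2=\frac{\log|\mathcal T_j|+j+\log(2/\alpha)}n .
\]

\begin{definition}
A set $S\in\C_r$ is compatible at level $\lambda$ if, for all $j$ and $T\in\mathcal T_j$,
\begin{align*}
T\subset S&\ \Longrightarrow\ \sqrt{P_n(T)}\ge\sqrt{\lambda\nu(T)}-a_j,\\
T\cap S=\emptyset&\ \Longrightarrow\ \sqrt{P_n(T)}\le\sqrt{\lambda\nu(T)}+a_j .
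\end{align*}
\end{definition}

Compatibility depends on $S$ only through finitely many inclusions. Make a list with one member of $\C_r$ for each possible pattern of inclusions. Let $\hat L(\lambda)$ be the first compatible member of the list, or $\emptyset$ if there is none.

\begin{theorem}\label{thlevel}
With probability at least $1-\alpha$, the following holds simultaneously for all $\lambda>0$ such that $L_f(\lambda)\in\C_r$. The set $L_f(\lambda)$ is compatible at level $\lambda$, and every compatible $S$ satisfies, for all $t\in(0,1]$,
\begin{equation}\label{oracle}
d_\nu(S,L_f(\lambda))\le2\nu\{|f-\lambda|<t\}+C(m\beta)^{\frac2{d+1}}+C\beta\log\frac2\alpha,\qquad \beta=\frac{\lambda+t}{nt^2}.
\end{equation}
\end{theorem}

Thus the compatible sets form a finite-sample confidence region. To obtain rates we use the margin condition of \cite{polo95}: for some $a,\gamma>0$,
\begin{equation}\label{margin}
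\nu\{|f-\lambda|<t\}\le at^\gamma\qquad\text{for all }t\in(0,1].
\end{equation}

\begin{corollary}\label{rates}
Let $n>m$ and $\alpha=m/n$.
\begin{enumerate}
\item If $L_f(\lambda)\in\C_r$ and \eqref{margin} holds, then, with $C$ depending also on $a,\gamma,\lambda$,
\[
\E\,d_\nu(\hat L(\lambda),L_f(\lambda))\le C(m/n)^{2\gamma/((d+1)\gamma+4)}.
\]
\item If $f\le b$ and $L_f(\lambda)\in\C_r$ for all $\lambda>0$, then $\hat f=\int_0^b\ind_{\hat L(\lambda)}d\lambda$ satisfies, with $C$ depending also on $b$,
\[
\E\|\hat f-f\|_{L^1(\nu)}\le C(m/n)^{2/(d+5)}.
\]
\end{enumerate}
\end{corollary}

The estimator $\hat L(\lambda)$ has no bandwidth and does not use $a$ or $\gamma$. Point 2 needs no margin condition.

\section{Level set estimation on an unknown manifold}\label{unknown}

Now let $M=W$ be compact and unknown. Let $(X_i,Y_i)$ be iid, where $Y_i\in\{0,1\}$ and $X_i$ has density between $1/b$ and $b$. We observe only the labels $Y_i$ and the distances $\rho(X_i,X_k)$. The target is $L=\{\eta\ge\lambda\}$, where $\eta(x)=\E(Y_1\mid X_1=x)$. When the labels indicate two populations, $L$ is a level set of the ratio of their densities.

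\begin{theorem}\label{thunknown}
Suppose that $L$ is $r$-convex and that $\eta$ satisfies \eqref{margin}. From the observations and from $r,d,\gamma,\lambda$ one can compute radii $R_1,\dots,R_n$ such that $\tilde L=M\setminus\bigcup_iB(X_i,R_i)$ satisfies
\[
\E\,d_\nu(\tilde L,L)\le Cn^{-2\gamma/((d+1)\gamma+4)},
\]
with $C$ depending also on $m,a,b,\gamma$. Some of the balls may be empty.
\end{theorem}

\begin{remark}
We do not treat a single unlabelled sample on an unknown space, which would require estimating $\mu$ as well. The estimators $\hat L$ and $\tilde L$ involve exponentially large finite searches, and we make no claim of computational efficiency.
\end{remark}

\section{Lower bounds}\label{lower}

The preceding rates in measure and in $L^1$ are optimal on every non-collapsed closed manifold, and not only in the worst case over manifolds.

\begin{theorem}\label{thlower}
Let $M=W$ be a compact smooth $d$-manifold without boundary, with $\mathrm{Ric}\ge-(d-1)\kappa$, diameter at least $10r$ and $\mu(M)\ge vr^d$, $v>0$. Let $\gamma>0$. There are $c,a>0$, depending only on $d,\kappa r^2,m,v,\gamma$, such that for all $n$ the maximal expected error of any estimator is at least
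\begin{enumerate}
\item $cn^{-2/(d+1)}$ in $d_\nu$, for estimating $S\in\C_r$ from a uniform sample on $S$;
\item $cn^{-2\gamma/((d+1)\gamma+4)}$ in $d_\nu$, in the models of Corollary \ref{rates}, point 1, and of Theorem \ref{thunknown}, with $\lambda=1/2$;
\item $cn^{-2/(d+5)}$ in $L^1(\nu)$, in the model of Corollary \ref{rates}, point 2, with $b=2$.
\end{enumerate}
The estimator is allowed to know $M$.
\end{theorem}

One might expect the upper bounds to follow from volume growth alone, or from bi-Lipschitz charts. They do not.

\begin{theorem}\label{noricci}
For every $\theta\in(1,2]$ there is $c=c(d,\theta)>0$ with the following property. For every $n$ there is a smooth Riemannian metric on $\R^d$ with $\|x-y\|/\theta\le\rho(x,y)\le\|x-y\|$ such that, for $r=1$ and $W=B(0,1)$, the minimax risk in $d_\nu$ for estimating $S\in\C_1$ from $n$ uniform points on $S$ is at least $cn^{-1/d}$.
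\end{theorem}

\section{Examples}\label{examples}

\subsection{Positive-definite matrices}

With the affine-invariant metric, the positive-definite matrices form a homogeneous Hadamard manifold, so their Ricci curvature is bounded below. On a Hadamard manifold a closed geodesically convex set $K$ is $r$-convex for every $r$. Indeed, for $x\notin K$, the distance to $K$ grows at unit speed along the ray that starts at the projection of $x$ on $K$ and passes through $x$.

With respect to the invariant volume, a Wishart density is proportional to $(\det X)^{k/2}\exp(-\mathrm{tr}(\Sigma^{-1}X)/2)$, whose logarithm is geodesically concave. After conditioning on a window, Theorem \ref{thlevel} therefore applies at every level to the Wishart laws considered in \cite{cfm}.

\subsection{Spheres, tori and cylinders}

Spheres, half-spheres, flat tori and the half-cylinder $S^1\times[0,\infty)$, used for wind data in \cite{cfm}, all have $\kappa=0$. The constant $C$ in Theorems \ref{thhull} and \ref{thlevel} then depends only on $d$. This remains so when $r$ exceeds the injectivity radius, and however thin the torus or cylinder is.

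\subsection{Shapes, graphs and cones}

A $d$-dimensional Alexandrov space of non-negative curvature, with its Hausdorff measure, is an $\mathrm{RCD}(0,d)$ space \cite{pet11,kms01}. Examples are boundaries of convex bodies and quotients of spheres or Euclidean spaces by compact groups of isometries. The quotients include Kendall's shape spaces, weighted graphs up to relabelling of the vertices, and positive-semidefinite matrices with the Bures--Wasserstein distance. The upper bounds hold on all of these spaces, including their singular points.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We rescale so that $r=1$, and begin with three lemmas.

\begin{lemma}\label{shell}
For $A\subset M$, $o\in M$ and $1/4\le a<b\le2$,
\[
\mu\big(B(o,4)\cap\{a\le\rho_A\le b\}\big)\le C(b-a)\mu(B(o,1)),\qquad \nu\{a\le\rho_A\le b\}\le C(b-a).
\]
\end{lemma}

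\begin{proof}
For the first bound we may replace $A$ by $A\cap B(o,7)$ and assume that it is non-empty. Then $q_A-9$ is Lipschitz with compact support. By (G2) and (G4), $-\int\langle\nabla q_A,\nabla\phi\rangle\le\Lambda\int\phi$ for compactly supported Lipschitz $\phi\ge0$. Take $\phi=\zeta\,\chi(\rho_A)$, where $\zeta=\min(1,(5-\rho_o)_+)$ and $\chi(s)=\min(1,(b-s)_+/(b-a))$. This gives
\[
\frac{2a}{b-a}\int_{\{a<\rho_A<b\}}\zeta\,d\mu\le\Lambda\int\phi\,d\mu+\int2\rho_A\chi(\rho_A)|\nabla\zeta|\,d\mu\le(\Lambda+4)\mu(B(o,5)).
\]
The sets $\{\rho_A=s\}$, $s>0$, are null, because the gradient vanishes a.e.\ on them. Now (G1) gives the first bound. The second follows by summing over the $o_i$. Indeed, the balls $B(o_i,1/2)$ are disjoint, so $\sum_i\mu(B(o_i,1))\le C\mu(W)$.
\end{proof}

The next lemma is a discrete-time form of the Lewy--Stampacchia inequality used in \cite{gm15}.

\begin{lemma}\label{insert}
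Let $s>0$, and let $\varphi\le\psi$ be bounded Borel functions with $\Ht_s\varphi\ge\varphi-\Lambda s$ and $\Ht_s\psi\le\psi+\Lambda s$. There is a Borel function $g$ with $\varphi\le g\le\psi$ and $|\Ht_tg-g|\le\Lambda t$ for all $t\in\{s,2s,\dots\}$.
\end{lemma}

\begin{proof}
The map $g\mapsto\max(\varphi,\min(\psi,\Ht_sg))$ preserves order. Its iterates starting from $\varphi$ increase, and by bounded convergence their limit $g$ is a fixed point. Where $\Ht_sg>\psi$ we have $g=\psi$ and $0<\Ht_sg-g\le\Ht_s\psi-\psi\le\Lambda s$. The case $\Ht_sg<\varphi$ is symmetric, and elsewhere $g=\Ht_sg$. Thus $|\Ht_sg-g|\le\Lambda s$, and the claim follows by telescoping.
\end{proof}

The last lemma follows the proof of the integral excess estimate in \cite{cn12}.

\begin{lemma}\label{mid}
If $\ell=\rho(p,p')\le2$ and $0<e\le1$, the set $G=\{\rho_p^2+\rho_{p'}^2\le\ell^2/2+e\}$ satisfies $\mu(G)\ge ce^{d/2}\mu(B(p,1))$.
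\end{lemma}

\begin{proof}
The function $F=q_p+q_{p'}-\ell^2/2$ is non-negative, vanishes at a midpoint $y$ of $p$ and $p'$, and $G=\{F\le e\}$. For $t=e/(4\Lambda)$, (G2) gives $\Ht_tF(y)\le e/2$. Hence $\Ht_t\ind_G(y)\ge1/2$ by Markov's inequality. Conclude with (G3) and (G1).
\end{proof}

\pf{Theorem \ref{entropy}}

It suffices to find, for each $o\in M$, a partition into at most $\exp(C\eps^{-(d-1)/2})$ classes such that, within each class,
\begin{equation}\label{goal}
B(o,2)\cap B(A,1-\eps)\subset B(A',1).
\end{equation}
To see this, let $x\in B(o,1)$ and $\rho_A(x)<s$. Moving from $x$ towards the closure of $A$ by at most $s-1+\eps\le1$, we reach a point in the left side of \eqref{goal}. So $\rho_{A'}(x)<s+\eps$. The common refinement of the partitions for $o_1,\dots,o_m$ then proves the theorem.

Put $\delta_j=2^{-j}$ and $\tau_j=\delta_j^2/(148\Lambda)$. Let $J$ be the least integer with $36\delta_J^2\le\eps$.

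\smallskip\emph{Step 1: a function attached to $A$.} Let $S=M\setminus B(A,1)$. Since $\rho_A+\rho_S\ge1$, we have $1/2-q_S\le q_A$. By (G2) and Lemma \ref{insert} with $s=\tau_J$, we can choose $g_A$ such that
\begin{equation}\label{gA}
\tfrac12-q_S\le g_A\le q_A,\qquad |\Ht_{\tau_j}g_A-g_A|\le\Lambda\tau_j\quad(0\le j\le J).
\end{equation}
In particular $|g_A|\le9$.

\smallskip\emph{Step 2: the halfway surface.} Let $\Gamma=\{y\in B(o,3):\rho_A(y)=1/2\}$. Fix $\delta_j$-nets $N_j$ of $B(o,3)$ that do not depend on $A$, and define
\[
\Gamma_j=\{z\in N_j:\rho(z,\Gamma)\le\delta_j\},\qquad D_j=B(\Gamma_j,6\delta_j).
\]
The balls $B(z,\delta_j/2)$, $z\in\Gamma_j$, are disjoint and lie in $B(o,4)\cap\{|\rho_A-1/2|\le2\delta_j\}$. Each has measure at least $c\delta_j^d\mu(B(o,1))$. Lemma \ref{shell} for $j\ge3$, and (G1) for $j<3$, give
\begin{equation}\label{count}
|\Gamma_j|\le C\delta_j^{-(d-1)}.
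\end{equation}
Moreover $\Gamma\subset B(\Gamma_j,\delta_j)$, so each point of $\Gamma_{j+1}$ is within $3\delta_j/2$ of $\Gamma_j$. Therefore
\begin{equation}\label{nest}
\Gamma\subset D_j,\qquad B(D_{j+1},\delta_j)\subset D_j .
\end{equation}
Also, by (G1), there are at most $2^{C|\Gamma_j|}$ possibilities for $\Gamma_{j+1}$ once $\Gamma_j$ is given.

\smallskip\emph{Step 3: successive refinement.} We construct increasingly fine partitions $\mathcal P_0,\dots,\mathcal P_J$. Sets $A,A'$ in one class of $\mathcal P_j$ will have the same $\Gamma_0,\dots,\Gamma_j$ and will satisfy
\begin{equation}\label{ind}
|g_A-g_{A'}|\le18\delta_j^2\quad\text{on }D_j .
\end{equation}
For $\mathcal P_0$, classify $A$ by $\Gamma_0$ and by the values of $\lfloor10\min(\rho_A,3)\rfloor$ on a fixed $(1/20)$-net of $B(o,2)$. There are at most $C$ classes, \eqref{ind} holds, and within each class
\begin{equation}\label{coarse}
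|\min(\rho_A,3)-\min(\rho_{A'},3)|\le1/5\quad\text{on }B(o,2).
\end{equation}

Given a class of $\mathcal P_j$, $j<J$, first split it according to $\Gamma_{j+1}$. Take $A,A'$ in one of the parts, and let $w=g_A-g_{A'}$ and $x\in D_{j+1}$. For $y\notin D_j$, let $i\le j$ be the least index with $y\notin D_i$. By \eqref{nest}, $\rho(x,y)\ge\delta_i$. By \eqref{ind} at stage $i-1$, or by $|w|\le18$ if $i=0$, we have $|w(y)|\le72\delta_i^2$. Hence
\[
|w|\,\ind_{M\setminus D_j}\le72\,q_x .
\]
Since $\Ht_{\tau_j}q_x(x)\le\Lambda\tau_j$, this and \eqref{gA} give
\[
\big|w(x)-\Ht_{\tau_j}(w\ind_{D_j})(x)\big|\le2\Lambda\tau_j+72\Lambda\tau_j=\delta_j^2/2 .
\]
By (G3) and \eqref{ind}, $\Ht_{\tau_j}(w\ind_{D_j})$ is $C_1\delta_j$-Lipschitz for a constant $C_1\in[1,C]$. Therefore
\begin{equation}\label{equi}
|w(x)-w(x')|\le2\delta_j^2\quad\text{if }x,x'\in D_{j+1}\text{ and }\rho(x,x')\le\delta_j/C_1 .
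\end{equation}

Fix a $(\delta_j/C_1)$-net $Z$ of $D_{j+1}$. By (G1), $|Z|\le C|\Gamma_{j+1}|$. Split the part again according to the integers $\lfloor g_A(z)/\delta_j^2\rfloor$, $z\in Z$. By \eqref{ind}, each of them takes at most $20$ values. This defines $\mathcal P_{j+1}$. Within a new class $|w|\le\delta_j^2$ on $Z$. So \eqref{equi} gives $|w|\le3\delta_j^2=12\delta_{j+1}^2$ on $D_{j+1}$, and the induction closes. By \eqref{count} and $d\ge2$,
\[
\log|\mathcal P_J|\le C\sum_{j=0}^J\delta_j^{-(d-1)}\le C\eps^{-(d-1)/2}.
\]

\smallskip\emph{Step 4: proof of \eqref{goal}.} Let $A,A'$ be in one class of $\mathcal P_J$, and let $x\in B(o,2)$ with $\rho_A(x)<1-\eps$. If $\rho_A(x)\le1/2$, then $\rho_{A'}(x)<1$ by \eqref{coarse}. Otherwise, a shortest path from $x$ to the closure of $A$ contains a point $y\in\Gamma$ with $\rho(x,y)<1/2-\eps$. Let $S'=M\setminus B(A',1)$. By \eqref{gA} and \eqref{ind},
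\[
\tfrac12-q_{S'}(y)\le g_{A'}(y)\le g_A(y)+\eps/2\le\tfrac14+\eps/2 .
\]
Thus $\rho_{S'}(y)^2\ge1/4-\eps/2\ge(1/2-\eps)^2$, and so $x\notin S'$. \qed

\pf{Corollary \ref{brackets}}

Choose a member $A_0$ of each class in Theorem \ref{entropy}. Put $G^-=W\setminus B(A_0,1+\eps)$ and $G^+=W\setminus B(A_0,1-\eps)$. Apply the theorem with $s=1$ and $s=1-\eps$, and then Lemma \ref{shell}. \qed

\pf{Theorem \ref{lens}}

Let $\ell=\rho(p,p')$. If $\ell\le1$, the intersection contains the ball of radius $1/2$ about a midpoint, and (G1) applies. Let $\ell>1$, and take $G$ from Lemma \ref{mid} with $e=\eps/4$. On $G$ we have $(\rho_p+\rho_{p'})^2+(\rho_p-\rho_{p'})^2\le\ell^2+\eps/2$, so
\[
\ell\le\rho_p+\rho_{p'}\le\ell+\eps/4,\qquad|\rho_p-\rho_{p'}|\le\sqrt\eps .
\]
The unit balls about $p$ and $p'$ have comparable measures. By symmetry we may thus assume that $\rho_p\ge\rho_{p'}$ on at least half of $G$, in measure. There $\ell/2\le\rho_p\le\ell/2+\sqrt\eps$. By the pigeonhole principle, for some $a\in[\ell/2,\ell/2+2]$ the set $G'=G\cap\{a-\eps/8\le\rho_p\le a\}$ has measure at least $c\sqrt\eps\,\mu(G)$.

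Contract $G'$ towards $p$ with $\tau=\ell/(2a)\in[1/5,1]$. The sum $\rho_p+\rho_{p'}$ does not increase as we move towards $p$ along a minimizing geodesic. Hence, on $G'_\tau$,
\[
\ell/2-\eps/8\le\rho_p\le\ell/2<1,\qquad\rho_{p'}\le\ell/2+3\eps/8<1 .
\]
By (G1), $\mu(G'_\tau)\ge c\mu(G')$, which proves the claim. \qed

\pf{Theorem \ref{thhull}}

For each of the $N$ classes in Theorem \ref{entropy}, let $V$ be the union of the sets $W\cap B(A,1-\eps)$ over its members $A$. Then $V$ is open and is contained in $B(A',1)$ for every member $A'$. In particular, the set $V$ of the class of $A_n$ contains no sample point. The probability that some $V$ with $P(V)>\log(N/\alpha)/n$ contains no sample point is at most $\alpha$. This proves point 1.

For point 2, integrate this tail bound and use Lemma \ref{shell}:
\[
\E\,P(B(A_n,1))\le Cb\eps+Cm\eps^{-(d-1)/2}/n .
\]
Take $\eps=(m/(bn))^{2/(d+1)}$. If this exceeds $1/2$ the claim is trivial, since $b\ge1$. In the uniform case $b=1/\nu(S)$ and $W\cap C_r(\X)\subset S$. Hence $d_\nu(C_r(\X),S)=\nu(S)P(B(A_n,1))$.

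For point 3, write $\eps=\eps_n$ and let $Q$ be the set of centres of the balls that form $S$. Each of these balls has probability at least $f_0v_0\ge1/n$, so $Q$ is covered by at most $n$ closed balls of radius $2$. Take $(\eps/8)$-nets of $B(Q,2)$ and of $Q$. As $\eps\ge1/n$, each has at most $Cn^{d+1}$ points.

Put $r'=1-\eps/8$. If $p',q'$ are points of the two nets with $\rho(p',q')\le2-3\eps/4\le(2-\eps/2)r'$, Theorem \ref{lens} gives
\[
P\big(B(p',r')\cap B(q',r')\big)\ge cf_0v_0\eps^{(d+1)/2}.
\]
If the constant in $\eps_n$ is large enough, all these sets contain sample points with probability at least $1-1/n$. On that event $\rho(p,q)>2-\eps$ for all $p\in A_n$ and $q\in Q$, since otherwise one of the sets would lie in the empty ball $B(p,1)$. So $C_r(\X)$ contains the closed ball of radius $1-\eps$ about each $q\in Q$. Since $C_r(\X)\subset S$, the claim follows. \qed

\pf{Theorem \ref{thlevel}}

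We use Okamoto's inequality \cite{oka58}: for a fixed set $T$ and $u>0$,
\begin{equation}\label{oka}
\mathbb P\big(|\sqrt{P_n(T)}-\sqrt{P(T)}|>u\big)\le2\exp(-nu^2).
\end{equation}
By a union bound, with probability at least $1-\alpha$ we have $|\sqrt{P_n(T)}-\sqrt{P(T)}|\le a_j$ for all $j$ and $T\in\mathcal T_j$. We work on this event, which does not depend on $\lambda$. The set $L=L_f(\lambda)$ is compatible, because $f\ge\lambda$ on $L$ and $f<\lambda$ on $W\setminus L$.

Let $S$ be compatible. Let $(S^-,S^+)$ and $(L^-,L^+)$ be pairs in $\mathcal B_{2^{-j}}$ that enclose $S$ and $L$. The test set $T=S^-\setminus L^+$ lies in $S\setminus L$. So $f<\lambda$ on $T$, while $\sqrt{P(T)}\ge\sqrt{\lambda\nu(T)}-2a_j$. The test set $T=L^-\setminus S^+$ lies in $L\setminus S$. So $f\ge\lambda$ on $T$, while $\sqrt{P(T)}\le\sqrt{\lambda\nu(T)}+2a_j$. In both cases
\[
\int_T|f-\lambda|\,d\nu\le4a_j\sqrt{\lambda\nu(T)}+4a_j^2\le\frac t2\nu(T)+\frac{8(\lambda+t)a_j^2}t .
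\]
The left side is at least $t\nu(T)-t\nu(T\cap\{|f-\lambda|<t\})$. Therefore
\[
\nu(T)\le2\nu(T\cap\{|f-\lambda|<t\})+16\beta na_j^2 .
\]
The two test sets are disjoint, and together with $S^+\setminus S^-$ and $L^+\setminus L^-$ they cover $S\triangle L$. Thus
\[
d_\nu(S,L)\le2\nu\{|f-\lambda|<t\}+C2^{-j}+C\beta\big(m2^{j(d-1)/2}+\log(2/\alpha)\big).
\]
If $(m\beta)^{2/(d+1)}\ge1$, \eqref{oracle} is trivial. Otherwise choose $j$ with $2^{-j}\le(m\beta)^{2/(d+1)}<2^{1-j}$. This $j$ is in the allowed range because $\beta\ge1/n$. \qed

\pf{Corollary \ref{rates}}

For point 1, take $t=(m/n)^{2/((d+1)\gamma+4)}$ in \eqref{oracle}. For point 2, use
\[
\|\hat f-f\|_{L^1(\nu)}\le\int_0^bd_\nu(\hat L(\lambda),L_f(\lambda))\,d\lambda,\qquad\int_0^b\nu\{|f-\lambda|<t\}\,d\lambda\le2t,
\]
and take $t=(m/n)^{2/(d+5)}$. In both cases $m/(nt^2)$ is a positive power of $m/n$. Since $2/(d+1)<1$, the logarithmic term in \eqref{oracle} is absorbed. The exceptional event contributes at most $Cm/n$. \qed

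\pf{Theorem \ref{thunknown}}

Let $\eps=n^{-2\gamma/((d+1)\gamma+4)}\ge n^{-2/(d+1)}$. We may assume that $\eps\le1/100$. Constants may now depend on $m,a,b,\gamma$. Write $P$ for the law of $X_1$, and note that $M$ is also a window for the radii $1/4$ and $1/8$, with at most $Cm$ balls.

\smallskip\emph{The estimator.} Consider vectors $R$ with $n$ entries in $\{-\infty\}\cup(\eps\mathbb Z\cap[1/4,1])$. Put
\[
U_s(R)=\bigcup_iB(X_i,R_i+s),\qquad I_s(R)=\{k:X_k\in U_s(R)\}.
\]
The index sets are determined by the observed distances. Call $R$ and $R'$ close if $I_s(R)\subset I_{s+\eps}(R')$ and $I_s(R')\subset I_{s+\eps}(R)$ for $s\in\{-\eps,2\eps\}$. Select greedily a maximal family $\mathcal R$ in which no two distinct members are close.

Let $H=\log(n|\mathcal R|)$ and $T(R,R')=I_{-\eps}(R)\setminus I_{3\eps}(R')$. Accept $R\in\mathcal R$ if, for all $R'\in\mathcal R$,
\[
\sum_{k\in T(R,R')}(Y_k-\lambda)\le\sqrt{H|T(R,R')|},\qquad
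\sum_{k\in T(R',R)}(\lambda-Y_k)\le\sqrt{H|T(R',R)|}.
\]
Put $\tilde L=M\setminus U_0(R)$ for the first accepted $R$, and $\tilde L=M$ if there is none.

For $s>-1/4$ we have $U_s(R)=B(A_R,1/4+s)$, where $A_R$ is the union of the closed balls with centres $X_i$ and radii $R_i-1/4$. Apply Theorem \ref{entropy} with radius $1/4$ and tolerance $4\eps$. If $A_R$ and $A_{R'}$ lie in the same class, then $R$ and $R'$ are close. Hence $H\le C\eps^{-(d-1)/2}$.

\smallskip\emph{Three events.} Each of the following has probability at least $1-C/n$.

(i) Whenever $\rho(p,x)\le1$, some $X_i$ satisfies $\rho(p,X_i)^2+\rho(X_i,x)^2\le1/2+\eps$. Indeed, replace $p$ and $x$ by the nearest points of an $(\eps/20)$-net of $M$, and apply Lemma \ref{mid} with $e=\eps/2$. Every unit ball has $\nu$-measure at least $c$, by (G1) along a chain of balls. So the probability of failure is at most $C\eps^{-2d}\exp(-cn\eps^{d/2})$, and $n\eps^{d/2}\ge n^{1/(d+1)}$.

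(ii) For all $T=T(R,R')$ with $R,R'\in\mathcal R$, we have $|\sum_{k\in T}(Y_k-\eta(X_k))|\le\sqrt{H|T|}$. This is Hoeffding's inequality, conditionally on the $X_i$, with a union bound.

(iii) For all $S,S'\in\C_{1/8}$, we have $|\sqrt{P_n(S\setminus S')}-\sqrt{P(S\setminus S')}|\le C\sqrt\eps$. By Corollary \ref{brackets}, each such difference lies between two sets whose probabilities differ by at most $C\eps$. These sets come from a fixed family of log-cardinality at most $C\eps^{-(d-1)/2}\le Cn\eps$. Apply \eqref{oka} to that family.

\smallskip\emph{The error on these events.} Let $R_i^*$ be the largest allowed entry not exceeding $\rho(X_i,L)$. Then $U_0(R^*)\cap L=\emptyset$. If $x\notin L$, then $x\in B(p,1)$ for some $p$ with $\rho(p,L)\ge1$. The point $X_i$ given by (i) satisfies
\[
\rho(p,X_i)\le0.72,\qquad\rho(p,X_i)+\rho(X_i,x)\le1+\eps .
\]
Thus $R_i^*>1-\rho(p,X_i)-\eps$, and $x\in U_{2\eps}(R^*)$. Choose $R^0\in\mathcal R$ close to $R^*$. Then
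\begin{equation}\label{sandwich}
I_{-\eps}(R^0)\subset\{k:X_k\notin L\}\subset I_{3\eps}(R^0).
\end{equation}
By (ii), $R^0$ is accepted.

Let $R$ be any accepted vector. By \eqref{sandwich}, $\eta(X_k)\ge\lambda$ for $k\in T(R,R^0)$, and $\eta(X_k)<\lambda$ for $k\in T(R^0,R)$. For each of these two sets $T$, acceptance and (ii) give $\sum_{k\in T}|\eta(X_k)-\lambda|\le2\sqrt{H|T|}$. As in the proof of Theorem \ref{thlevel},
\[
|T|\le2N_t+4H/t^2,\qquad N_t=\#\{k:|\eta(X_k)-\lambda|<t\}.
\]
By \eqref{sandwich}, a sample point in $\tilde L\triangle L$ has its index in one of these two sets, or lies in $U_{3\eps}(R)\setminus U_{-\eps}(R)$ or in $U_{3\eps}(R^0)\setminus U_{-\eps}(R^0)$. The last two sets have empirical measure at most $C\eps$, by Lemma \ref{shell} with radius $1/4$ and by (iii). Since $L,\tilde L\in\C_{1/8}$, a second use of (iii) gives
\[
d_\nu(\tilde L,L)\le C\big(\eps+N_t/n+H/(nt^2)\big).
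\]
For $t=\eps^{1/\gamma}$, the right side has expectation at most $C\eps$. \qed

\pf{Theorem \ref{thlower}}

Constants may now depend on $m,v,\gamma$. By Bishop's inequality and (G1), $c\le\mu(M)\le C$, and every ball of radius $1/2$ has measure at least $c$. Let $\eps>0$ be smaller than a suitable constant.

\smallskip\emph{Step 1: almost degenerate triangles are rare.} For $o,p$ with $\ell=\rho(o,p)\in[4,5]$, put
\[
E=\rho_o+\rho_p-\ell,\qquad F=\rho_o-\rho_p+\ell,\qquad\Omega_{o,p}=\{E<\eps,\ 1<F<3\}.
\]
On the closure of $\Omega_{o,p}$ both distances lie in $[1/2,5]$. By Laplacian comparison, $\Delta E\le C$ in the sense of distributions in a neighbourhood of that closure. Moreover,
\[
\langle\nabla E,\nabla F\rangle=|\nabla\rho_o|^2-|\nabla\rho_p|^2=0\quad\text{a.e.}
\]
Test the inequality for $\Delta E$ with $(\eps-E)_+\chi(F)$, where $\chi\ge0$ is Lipschitz and supported in $[1,3]$. The term containing $\chi'$ vanishes. Letting $\chi$ increase to $\ind_{(1,3)}$, we get
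\[
\int_{\Omega_{o,p}}|\nabla\rho_o+\nabla\rho_p|^2d\mu\le C\eps\,\mu(\Omega_{o,p}).
\]
So $|\nabla\rho_o(z)+\nabla\rho_p(z)|\le C\sqrt\eps$ for at least half of the points $z\in\Omega_{o,p}$, in measure.

For fixed $z$ and $o$, this condition confines the direction from $z$ to $p$ to a spherical cap of radius $C\sqrt\eps$. By Bishop's bound on the Jacobian of $\exp_z$, the corresponding points $p$ with $\rho(z,p)\le5$ have measure at most $C\eps^{(d-1)/2}$. Cut loci are null, so Fubini's theorem gives $\iint\mu(\Omega_{o,p})\,d\mu(o)d\mu(p)\le C\eps^{(d-1)/2}$. Fix $o$ such that
\begin{equation}\label{rare}
\int_Z\mu(\Omega_{o,p})\,d\mu(p)\le C\eps^{(d-1)/2},\qquad Z=\{4\le\rho_o\le5\}.
\end{equation}
Since the diameter is at least $10$, $Z$ contains a ball of radius $1/2$.

\smallskip\emph{Step 2: many separated geodesics.} Let $p,p'$ be independent and uniform on $Z$. Let $z'$ lie one fifth of the way along the a.s.\ unique minimizing geodesic from $o$ to $p'$. By (G1), $z'$ has density at most $C$. Call $(p,p')$ bad if $\rho(o,z')+\rho(z',p)-\rho(o,p)<\eps$. Since $\rho(o,z')\in[4/5,1]$, this implies $z'\in\Omega_{o,p}$. By \eqref{rare}, the probability of being bad is at most $\pi=C\eps^{(d-1)/2}$.

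Put $k=\lfloor1/(4\pi)\rfloor\ge c\eps^{-(d-1)/2}$. Among $2k$ independent points, the expected number of bad ordered pairs is at most $k$. Take an outcome with at most $k$ bad pairs and delete one point from each. At least $k$ points $p_1,\dots,p_k$ remain. Let $\xi_1,\dots,\xi_k$ be the unit-speed minimizing geodesics from $o$ to them.

By the triangle inequality, $s+\rho(\xi_i(s),\xi_j(u))-u$ is non-decreasing in $s$ and non-increasing in $u$. Hence
\begin{equation}\label{sep}
\rho(\xi_i(s),\xi_j(u))\ge u-s+\eps\qquad(i\ne j,\ 1\le s\le2\le u\le4).
\end{equation}

\smallskip\emph{Step 3: cubes of $r$-convex sets.} For integers $0\le l\le1/(2\eps)$ and $\sigma\in\{0,1\}^k$, put $u_l=3+2l\eps$ and
\begin{gather*}
A_{l,\sigma}=\bigcup_i\xi_i([u_l-\sigma_i\eps,4]),\qquad S_{l,\sigma}=M\setminus B(A_{l,\sigma},1),\\
O_{l,i}=B(\xi_i(u_l-\eps),1)\cap B(\xi_i(u_l-2),1).
\end{gather*}
All the sets $S_{l,\sigma}$ contain $B(o,1)$, and $S_{l,\sigma}\subset S_{l+1,\sigma'}$ for all $\sigma,\sigma'$. By Theorem \ref{lens}, $\nu(O_{l,i})\ge c\eps^{(d+1)/2}$.

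By \eqref{sep}, $O_{l,i}\subset S_{l,\sigma}$ if $\sigma_i=0$. If $\sigma_i=1$, then $O_{l,i}\cap S_{l,\sigma}=\emptyset$. The sets $O_{l,i}$ are pairwise disjoint. For equal $l$ this follows from \eqref{sep}, and for different $l$ from the inequalities $u_l-1-\eps<\rho_o<u_l-1$ on $O_{l,i}$.

Let $H_l=S_{l,\mathbf 0}\setminus S_{l,\mathbf 1}$. By Lemma \ref{shell}, $\nu(H_l)\le C\eps$. Let $\sigma^i$ denote $\sigma$ with its $i$-th coordinate changed, and let $D_{l,i}(\sigma)=S_{l,\sigma}\triangle S_{l,\sigma^i}$. A point of $D_{l,i}(\sigma)$ is at distance at least $1$ from every arc of $A_{l,\sigma}$ other than the $i$-th. If $\sigma_i=1$, it is at distance less than $1$ from the $i$-th arc. So the sets $D_{l,i}(\sigma)$ with $\sigma_i=1$ are disjoint subsets of $H_l$. Since $D_{l,i}(\sigma)$ does not depend on $\sigma_i$, averaging over $\sigma$ gives
\begin{equation}\label{flip}
\mathrm{ave}_\sigma\sum_{i=1}^k\nu(D_{l,i}(\sigma))\le2\nu(H_l)\le C\eps .
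\end{equation}

\smallskip\emph{Step 4: Assouad's argument.} Let laws $P_\sigma$ and target functions $\vartheta_\sigma$ be indexed by $\{0,1\}^N$. Suppose that $\int_{O_i}|\vartheta_\sigma-\vartheta_{\sigma^i}|\,d\nu\ge\omega$ for all $\sigma$ and $i$, where the $O_i$ are disjoint. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between the $n$-fold products is at most $\sqrt{nh^2}\le1/4+nh^2$. Summing the two-point bounds on the sets $O_i$ (see \cite{tsy09}), the maximal $L^1(\nu)$ risk is at least
\begin{equation}\label{assouad}
\frac\omega2\Big(\frac{3N}4-n\,\mathrm{ave}_\sigma\sum_{i=1}^Nh^2(P_\sigma,P_{\sigma^i})\Big).
\end{equation}

For point 1, let $P_\sigma$ be uniform on $S_{0,\sigma}$ and $\vartheta_\sigma=\ind_{S_{0,\sigma}}$. Then $h^2(P_\sigma,P_{\sigma^i})\le C\nu(D_{0,i}(\sigma))$. By \eqref{flip}, the bound \eqref{assouad} is at least $c\eps^{(d+1)/2}(k-Cn\eps)$. This is at least $c\eps$ when $\eps$ is a small multiple of $n^{-2/(d+1)}$.

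For point 2, let $t=\eps^{1/\gamma}/4$ and define
\[
f_\sigma=(\tfrac12+t)\ind_{H_0\cap S_{0,\sigma}}+(\tfrac12-t)\ind_{H_0\setminus S_{0,\sigma}}+b_\sigma\ind_{S_{0,\mathbf 1}},
\]
where $b_\sigma\in[1,C]$ makes $f_\sigma$ a density. Its level set at $1/2$ is $S_{0,\sigma}$. The measure $\nu\{|f_\sigma-1/2|<s\}$ is zero for $s\le t$ and at most $C\eps$ for $s\le1/2$. So \eqref{margin} holds with $a=C4^\gamma$. Since $|b_\sigma-b_{\sigma^i}|\le Ct\nu(D_{0,i}(\sigma))$, we have $h^2\le Ct^2\nu(D_{0,i}(\sigma))$.

Now \eqref{assouad} is at least $c\eps^{(d+1)/2}(k-Cn\eps^{1+2/\gamma})$. This is at least $c\eps$ when $\eps$ is a small multiple of $n^{-2\gamma/((d+1)\gamma+4)}$. For the regression model, take $X_1\sim\nu$ and let $\eta_\sigma$ be $f_\sigma$ with $b_\sigma$ replaced by $1$. The same estimates hold.

For point 3, use a separate vector $\sigma(l)$ for each $l$, so that $N\ge c\eps^{-(d+1)/2}$. Let $\vartheta_\sigma=f_\sigma$ be the density proportional to $1+\eps\sum_l\ind_{S_{l,\sigma(l)}}$. It takes values in $[1/2,2]$. Since the sets are nested, each level set is $M$, $\emptyset$ or one of the $S_{l,\sigma(l)}$.

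Changing the coordinate $(l,i)$ changes the unnormalized function by $\eps$ on $D=D_{l,i}(\sigma(l))\supset O_{l,i}$, and the normalizing constant by $\eps\nu(D)\le C\eps^2$. Thus $\omega\ge c\eps^{(d+3)/2}$ and $h^2\le C\eps^2\nu(D)$. Summing \eqref{flip} over $l$, we see that \eqref{assouad} is at least $c\eps^{(d+3)/2}(N-Cn\eps^2)$. This is at least $c\eps$ when $\eps$ is a small multiple of $n^{-2/(d+5)}$. \qed

\pf{Theorem \ref{noricci}}

Here constants depend only on $d$ and $\theta$. Write $x=(x_1,x')\in\R\times\R^{d-1}$ and let $\delta>0$ be small. Take the length element $\phi(x')\|dx\|$, where $\phi$ is smooth with values in $[1/\theta,1]$. We require $\phi=1/\theta$ on $\delta\mathbb Z^{d-1}$, and $\phi=1$ outside the $(\delta/10)$-neighbourhood of this lattice.

Put $T(x)=1+x_1/\theta$. The length element is everywhere at least $|dT|$. Where $\phi=1$ it is at least $|dT|+\sqrt{1-\theta^{-2}}\,\|dx'\|$. Along a path from $x$ to $y$, some coordinate of $x'$ sweeps an interval of length at least $\|x'-y'\|/\sqrt d$. Four fifths of that interval, up to an error $\delta$, are farther than $\delta/10$ from $\delta\mathbb Z$. Hence
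\begin{equation}\label{cone}
\rho(x,y)\ge T(y)-T(x)+c\|x'-y'\|-\delta .
\end{equation}
Let $A=\{x_1\le-\theta\}$. Then $T\le\rho_A\le T_++\sqrt d\,\delta$, where the upper bound comes from travelling along the nearest lattice line.

For $z\in\delta\mathbb Z^{d-1}$ put $p_z=(-\theta(1-\delta),z)$ and $O_z=B(p_z,1)\setminus B(A,1)$. Since $\rho(p_z,(0,z))\le1-\delta$, the set $O_z$ contains the half-ball $\{\|x-(0,z)\|<\delta,\ x_1\ge0\}$. Conversely, if $x\in O_z$, then $T(x)\ge1-\sqrt d\,\delta$, while \eqref{cone} gives $T(x)+c\|x'-z\|<1+2\delta$. So $O_z$ lies within Euclidean distance $K\delta$ of $(0,z)$, for a constant $K$.

Choose $N\ge c\delta^{-(d-1)}$ lattice points $z$ with $\|z\|\le1/2$, at mutual Euclidean distances at least $3K\delta$. The sets $O_z$ are disjoint subsets of $W$, each with measure of order $\delta^d$. The sets
\[
S_\sigma=W\setminus B\big(A\cup\{p_z:\sigma_z=1\},1\big)\in\C_1
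\]
have measure at least $c$, and changing $\sigma_z$ adds or removes exactly $O_z$. For the uniform laws on them, \eqref{assouad} is at least $c\delta^dN(1-Cn\delta^d)$. Taking $\delta$ to be a small multiple of $n^{-1/d}$ completes the proof. \qed

\end{document}
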